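# Optimal Dinkelbach Methods for Multi-Ratio Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dinkelbach method (1967) minimizes one ratio to accuracy $\varepsilon$ with at most $(1+o(1))L/\ln L$ parametric subproblems, where $L=\ln(1/\varepsilon)$. This count was recently shown to be optimal. Its extension (1985) to the maximum of $p$ ratios can converge linearly, and, to our knowledge, no worst-case bound better than the $O(L)$ of bisection was known for its subproblems. This paper determines the worst-case complexity of the multi-ratio problem, without smoothness or uniqueness assumptions. For convex problems, we give a non-monotone method that learns the weights of the classical subproblem and needs only $(1+o(1))L/\ln L$ subproblems for every fixed $p$. Thus $p$ ratios cost asymptotically no more than one. Without convexity, every method based on the classical subproblem needs $\Omega(L)$ calls, already for two ratios. We overcome this barrier with an interval subproblem that uses both ends of the current bracket. The resulting method needs $(p+o(1))L/\ln L$ calls, which is optimal among all piecewise linear subproblems with $L^{o(1)}$ pieces. Both leading constants are sharp.

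**Keywords:** Generalized fractional programming, Dinkelbach method, Interval Dinkelbach method, Oracle complexity, Superlinear convergence

## 1 Introduction

This paper concerns the generalized fractional program

$$
\alpha^*=\min_{x\in\mathcal F} r(x),\qquad r(x)=\max_{1\le i\le p}\frac{f_i(x)}{h_i(x)}, \tag{GFP}
$$

where $\mathcal F\subset\mathbb R^n$ is nonempty and compact, the functions $f_i,h_i$ are continuous, and $h_i>0$. After a common scaling, we assume $1\le h_i\le\kappa$ for a known constant $\kappa\ge2$.

We are given $x_0\in\mathcal F$ and a lower bound $\gamma_0\le\alpha^*$. Put $\alpha_0=r(x_0)$ and $R=\alpha_0-\gamma_0$. A point $x\in\mathcal F$ is *$\varepsilon$-optimal* if $r(x)-\alpha^*\le\varepsilon R$. Throughout, $L=\ln(1/\varepsilon)\ge1$.

Problems of this form go back to von Neumann's growth model [1] and to rational Chebyshev approximation [2]. Following Dinkelbach [3] and Crouzeix, Ferland and Schaible [4, 5], they are usually solved through the parametric function

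$$
g_w(\alpha)=\max_{x\in\mathcal F}\ \min_{1\le i\le p}\frac{\alpha h_i(x)-f_i(x)}{w_i}, \tag{1}
$$

where $w$ is a vector of positive weights. We call (1) the *classical subproblem*. Two features of $g_w$ shape what follows.

- For every $w$, its only root is $\alpha^*$.
- It is convex when $p=1$. When $p\ge2$, it need not be convex or concave, even for linear data.

### 1.1 Preliminaries

**Notation.** We write $f=(f_1,\dots,f_p)$ and $h=(h_1,\dots,h_p)$. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\Delta$ is the probability simplex in $\mathbb R^p$. Asymptotic notation refers to $L\to\infty$ with $\kappa$ fixed.

**Lemma 1.1.** *The sign of $g_w(\alpha)$ equals that of $\alpha-\alpha^*$. If $\alpha\ge\alpha^*$, $w\in[1,2\kappa]^p$, and $x$ solves (1) with value $t$, then*

$$
r(x)\le\alpha-t/\kappa,\qquad t/\kappa\le\alpha-\alpha^*\le2\kappa t .
$$

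*Proof.* The objective of (1) at $x$ has the sign of $\alpha-r(x)$, which gives the first claim. At a maximizer, $\alpha-f_i/h_i\ge tw_i/h_i\ge t/\kappa$ for all $i$. Hence $\alpha^*\le r(x)\le\alpha-t/\kappa$. Evaluating the objective at a solution of (GFP) gives $t\ge(\alpha-\alpha^*)/(2\kappa)$. ∎

In particular, bisection finds an $\varepsilon$-optimal point with $\lceil L/\ln2\rceil$ classical subproblems.

**Cost model.** A *method* is a deterministic procedure that knows $p,\kappa,x_0,\gamma_0$ and learns about the instance by solving subproblems exactly. It may use all earlier answers. An answer consists of the optimal value, an arbitrary optimal point $x$, and the vectors $f(x),h(x)$. For convex problems it also contains an optimal multiplier. We count subproblems in the worst case.

Our lower bounds hold even if the method only has to *estimate* $\alpha^*$ within $\varepsilon R$. They use resisting oracles [6]. In each of them $\mathcal F\subset\mathbb R^{2p}$, the point $x$ is the pair $(f,h)$ itself, $h\in[1,2]^p$, $x_0=(\mathbf1,\mathbf1)$ and $\gamma_0=0$. If two instances with optimal values $\eta$ apart admit the same answers, then accuracy $\varepsilon$ requires $\eta\le2\varepsilon$.

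We also use Grünbaum's inequality [7]: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e<e^{-1/2.2}$ of its volume.

### 1.2 Overview of single-ratio methods

For $p=1$, the Dinkelbach method is Newton's method for a convex function. Pardalos and Phillips [8] added a sequence of lower bounds, and Dadush et al. [9] added a look-ahead step.

Chen, Zheng and Xia [10] raised the local order for smooth parametric functions by two devices. One uses information from both ends of the bracket, and the other lets iterates fall below $\alpha^*$. They ask how much further one can accelerate at little extra cost. They also point out that the known rates for several ratios are weaker. Their work is our starting point, and each of their two devices has a counterpart below.

Wang, Chen and Xia [11] then found the minimax rates for one ratio. Without smoothness, the best possible error after $N$ subproblems is $\exp(-N\ln N+O(N))$, and the Dinkelbach method attains it. This corresponds to $(1+o(1))L/\ln L$ subproblems. Their analysis rests on the monotonicity of the slopes of the parametric function, which fails for $p\ge2$.

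### 1.3 Overview of multi-ratio methods

With $w=\mathbf1$, the method of [4] converges linearly. Its normalized form [5, 12] is

$$
\boxed{\ \alpha_k=r(x_k),\qquad x_{k+1}\ \text{solves (1) with } \alpha=\alpha_k,\ w=h(x_k).\ } \tag{2}
$$

This iteration is superlinear when the optimal solution is unique. Under further regularity its order is at least $1.618$ [13, 14]. Other approaches include interval-type methods [15], a dual method [16], and a method of Gugat [17] that always converges superlinearly on a class of these programs.

These superlinear rates describe the limiting behavior on one fixed instance. We know of no earlier $o(L)$ bound on the number of classical subproblems that is uniform over instances, even for two linear ratios. Interior-point methods [18] work with an explicit description of the problem and belong to a different cost model.

### 1.4 Our contributions

We determine the optimal worst-case number of subproblems in three settings.

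| Problems | Subproblems | Optimal number | Results |
|---|---|---|---|
| general, $p\ge2$ | classical | $\Theta(L)$ | Theorem 2.1 |
| general, $p$ fixed | piecewise linear | $(p+o(1))\,L/\ln L$ | Theorems 2.3, 2.4 |
| convex, $\ln p=o(\ln L)$ | classical | $(1+o(1))\,L/\ln L$ | Corollary 3.5, Theorem 3.6 |

First, for general problems, we show that no choice of parameters and weights in (1) is superlinear on all instances. Replacing the $p$ pieces of (1) by $2p$ suitable pieces restores a superlinear worst-case rate. Using up to $L^{o(1)}$ pieces gives no further gain to leading order.

Second, for convex problems, we show that the classical subproblem suffices.

- A non-monotone method matches the optimal single-ratio count, including its leading constant.
- For arbitrary $p$, the optimal number lies between constant multiples of $L/\ln(2+L/p)$ and $L/\ln\bigl(2+L/(p\ln 2p)\bigr)$. The upper bound needs only $O(p\ln 2p)$ extra operations per subproblem.

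### 1.5 Organization

Section 2 treats general problems and develops the interval method. Section 3 treats convex problems and develops the non-monotone method. Section 4 discusses the scope of the results and states two open problems.

## 2 Optimal interval Dinkelbach method for general problems

No convexity is assumed in this section. In particular, $\mathcal F$ may be discrete.

### 2.1 Motivation

The classical subproblem sees a point only through its residual $\alpha h-f$. A poor point can have the same residual as a nearly optimal one if their denominators differ. With two ratios, this can hide the optimum at every scale.

**Theorem 2.1.** *Let $p\ge2$. Every method based on classical subproblems needs at least $(L-\ln4)/\ln32$ of them in the worst case.*

*Moreover, suppose a method runs indefinitely with parameters $\alpha\in[0,1]$. Then there is a single instance on which, for every $N$, each of the first $N$ returned points satisfies $r(x)-\alpha^*\ge32^{-N}/2$.*

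*Proof.* First let $p=2$, and define

$$
Z(b)=\{(f,h):\ h\in\{(1,2),(2,1)\},\ f_1+f_2\ge3b\}.
$$

We maintain a finite set $U$ and an interval $[b,b+\eta]$ with two properties.

- Every earlier answer lies in $U$ and is optimal over $U\cup Z(b)$.
- Every $u\in U$ has $r(u)\ge b+2\eta$.

Initially $U=\{x_0\}$, $b=0$ and $\eta=1/2$.

Given a query $(\alpha,w)$, choose $b'\in\{b,b+\eta/2\}$ so that $D=\alpha-b'$ satisfies $|D|\ge\eta/4$. Put $t=3D/(w_1+w_2)$. The two residuals of any point in $Z(b')$ sum to at most $3D$. Its objective value in (1) is therefore at most $t$.

By symmetry, assume $w_1\le w_2$. Let $u=(f,h)$ with $h=(2,1)$ and $f=\alpha h-tw$. Then $u\in Z(b')$, and its objective value is $t$. Its ratios satisfy

$$
\frac{f_i}{h_i}-b'=D\Bigl(1-\frac{3w_i}{(w_1+w_2)h_i}\Bigr).
$$

If $D>0$, this is at least $D/4$ for $i=1$. If $D<0$, it is at least $|D|/2$ for $i=2$. In both cases $r(u)\ge b'+\eta/16$.

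Add $u$ to $U$ and answer with the best point of $U$. Both properties then hold for the subinterval $[b',b'+\eta/32]$.

After $N$ queries the interval has length $\eta_N=32^{-N}/2$. For any $\beta$ in it, the set $U\cup\{(\beta h,h)\}$ with $h=(2,1)$ is consistent with all answers and has optimal value $\beta$. Hence $\eta_N\le2\varepsilon$, which proves the first claim.

For the second claim, continue indefinitely and let $\beta$ be the common point of the intervals. The added points are bounded, since $\alpha\in[0,1]$ and $|tw_i|\le3$. Take the closure of the union of the sets $U$, together with $(\beta h,h)$. Each set $U\cup Z(b)$ is closed, so all answers remain valid. The optimal value is $\beta$, and the first $N$ answers have ratio at least $\beta+\eta_N$.

For $p>2$, let the additional ratios be copies of the first. Use the same construction, with $w_1$ replaced by the largest weight among the copies if $D>0$ and by the smallest if $D<0$. ∎

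### 2.2 The interval method

To distinguish points with different denominators, we evaluate the residual at both ends of an interval $[\gamma,\alpha]$. The *interval subproblem* is

$$
\boxed{\ \min_{x\in\mathcal F}\Psi(x),\qquad \Psi(x)=\max_{1\le i\le p}\ \max_{\beta\in\{\gamma,\alpha\}}\Bigl\{\beta+\frac{f_i(x)-\beta h_i(x)}{w_i}\Bigr\}.\ } \tag{3}
$$

In epigraph form, (3) has $2p$ inequalities where (1) has $p$, and they are of the same type. For example, if (1) is a mixed-integer linear program, then so is (3). The next lemma uses products of bounds, as in McCormick's inequalities [19].

**Lemma 2.2.** *Let $\gamma\le\alpha$ and $x\in\mathcal F$.*

*(a) If $\Psi(x)\le t$ and $t\in[\gamma,\alpha]$, then $r(x)\le t$.*

*(b) If $r(x)\in[\gamma,\alpha]$ and $|h_i(x)/w_i-1|\le\delta$ for all $i$, then $\Psi(x)\le r(x)+\delta(\alpha-\gamma)$.*

*Proof.* (a) If $h_i\ge w_i$, the piece with $\beta=\gamma$ gives $f_i\le\gamma h_i+(t-\gamma)w_i\le th_i$. If $h_i<w_i$, the piece with $\beta=\alpha$ gives $f_i\le\alpha h_i-(\alpha-t)w_i\le th_i$.

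(b) Since $f_i\le r(x)h_i$, each piece is at most $r(x)+(r(x)-\beta)(h_i/w_i-1)$. ∎

The method shrinks a trial interval $T$ times, as if $w$ were close to the optimal denominators. It then checks the trial lower bound with one classical subproblem.

**Algorithm 2.1** (Interval Dinkelbach method for several ratios)

*Parameters:* $\delta\in(0,1)$ and an integer $T\ge1$.

1. Set $x=x_0$, $\gamma=\gamma_0$, $\alpha=\alpha_0$ and $w=h(x_0)$.
2. If $\alpha-\gamma\le\varepsilon R$, return $x$. Otherwise set $\hat\gamma=\gamma$.
3. Repeat $T$ times:
   - Set $\eta=\alpha-\hat\gamma$. Solve (3) on $[\hat\gamma,\alpha]$, obtaining the value $t$ and a minimizer $x'$.
   - If $t<\alpha$, set $x\leftarrow x'$ and $\alpha\leftarrow\max\{t,\hat\gamma\}$.
   - Set $\hat\gamma\leftarrow\max\{\hat\gamma,\alpha-\delta\eta\}$.
4. Solve (1) at $(\hat\gamma,w)$, obtaining a maximizer $x'$.
   - *Success:* if $g_w(\hat\gamma)\le0$, set $\gamma\leftarrow\hat\gamma$.
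   - *Failure:* otherwise set $x\leftarrow x'$, $\alpha\leftarrow r(x')$ and $w\leftarrow h(x')$.
5. Go to Step 2.

**Theorem 2.3.** *Algorithm 2.1 returns an $\varepsilon$-optimal point after at most*

$$
\Bigl(1+\frac1T\Bigr)\frac{L}{\ln(1/\delta)}+(T+1)\Bigl(1+\frac{2\ln\kappa}{\delta}\Bigr)^p \tag{4}
$$

*subproblems. For fixed $p$ and large $L$, the choice $T=\lceil\ln L\rceil$ and $\delta=(\ln^3L/L)^{1/p}$ gives $(p+o(1))L/\ln L$.*

*Proof.* By Lemmas 1.1 and 2.2(a), the inequalities $\gamma\le\alpha^*\le r(x)\le\alpha$ always hold. Also, $\alpha$ never increases, and $\hat\gamma\le\alpha$ throughout Step 3. Each repetition in Step 3 multiplies $\alpha-\hat\gamma$ by at most $\delta$. There are therefore at most $1+L/(T\ln(1/\delta))$ successes.

Call $u\in\mathcal F$ *close* if $|h_i(u)/w_i-1|\le\delta$ for all $i$. We claim that every close point satisfies $r(u)\ge\hat\gamma$ throughout Step 3. This holds initially because $\gamma\le\alpha^*$.

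Consider one repetition. If $r(u)\ge\alpha$, the claim is clearly preserved. Otherwise, Lemma 2.2(b) shows that the new $\alpha$ is at most

$$
\max\{t,\hat\gamma\}\le r(u)+\delta\eta .
$$

Thus the new $\hat\gamma$ is at most $r(u)$, which proves the claim.

A failure gives $r(x')<\hat\gamma$. Every subsequent weight vector is $h(u)$ for some $u$ with $r(u)\le r(x')$. By the claim, no such $u$ is close to the weight vector just abandoned.

Partition each coordinate into the intervals $[(1+\delta)^j,(1+\delta)^{j+1})$. The successive weight vectors then lie in distinct cells of the resulting grid. Since $\ln(1+\delta)\ge\delta/2$, at most $G=(1+2\ln\kappa/\delta)^p$ cells meet $[1,\kappa]^p$. So there are at most $G-1$ failures.

Each success or failure costs $T+1$ subproblems, which gives (4). With the stated parameters, its first term is $(p+o(1))L/\ln L$ and its second is $O(L/\ln^2L)$. ∎

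### 2.3 Optimality

A *piecewise linear subproblem with $m$ pieces* minimizes $\Phi(f(x),h(x))$ over $\mathcal F$, where $\Phi$ is a maximum of $m$ affine functions on $\mathbb R^{2p}$. The method may choose these functions freely at each call. This class contains both (1) and (3).

**Theorem 2.4.** *Fix $p\ge1$ and let $\ln m=o(\ln L)$. Every method based on piecewise linear subproblems with at most $m$ pieces needs at least $(p-o(1))L/\ln L$ of them in the worst case.*

*Proof.* Suppose the method makes $N$ queries. Put

$$
D=(m+2p)^{p^2},\qquad \delta=\frac{(2DN)^{-1/p}}{16pD}.
$$

For a compact set $S\subset[1,2]^p$ and an interval $I=[a,b]$, let

$$
Z(S,I)=\{(f,h):\ h\in S,\ ah\le f\le bh\}.
$$

We maintain $S$, $I$ and a finite set $U$ with two properties.

- Every earlier answer lies in $U$ and is optimal over $U\cup Z(S,I)$.
- Every $u\in U$ has $r(u)\ge b$.

Initially $S=[1,2]^p$, $I=[0,1]$ and $U=\{x_0\}$. We show that a query $\Phi$ can be answered so that $\eta=b-a$ is multiplied by $\delta$, while $S$ loses volume at most $1/(2N)$.

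*Step 1: choice of the new interval.* Consider the polytope

$$
P(h,\mu)=\{f\in\mathbb R^p:\ \Phi(f,h)\le\mu,\ ah\le f\le bh\}.
$$

When it is nonempty, let $\omega_i(h,\mu)$ be the maximum of $f_i$ over it.

The polytope has at most $m+2p$ constraints, with fixed normals and with right-hand sides affine in $(h,\mu)$. A vertex is determined by $p$ independent constraints. Hence each $\omega_i(h,\mu)$ is the value of one of at most $(m+2p)^p$ affine functions. Consequently,

$$
\omega(h,\mu)=Ah+\mu v+v' \tag{5}
$$

for one of at most $D$ triples $(A,v,v')$, where $A$ is a $p\times p$ matrix. The list of triples depends only on $\Phi$ and $I$.

These matrices have at most $pD$ eigenvalues in total. The real numbers within $\eta/(8pD)$ of an eigenvalue form a set of measure at most $\eta/4$. Choose $\beta$ in the upper half of $I$ and outside this set. Then every matrix on the list satisfies

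$$
|\det(A-\beta\,\mathrm{Id})|\ge\Bigl(\frac{\eta}{8pD}\Bigr)^p. \tag{6}
$$

Put $I'=[\beta-\delta\eta,\beta]\subset I$.

*Step 2: the answer.* Let $u$ minimize $\Phi$ over the compact set

$$
U\cup\{z\in Z(S,I):\ r(z)\ge\beta\},
$$

and put $\mu=\Phi(u)$. Answer with $u$ and add it to $U$. Define the compact set

$$
S'=\{h\in S:\ \Phi(f,h)\ge\mu\ \text{ whenever }(\beta-\delta\eta)h\le f\le\beta h\}.
$$

Both properties now hold for $S'$ and $I'$.

*Step 3: the loss of volume.* Let $h\in S\setminus S'$. There is a vector $f^\circ$ with $(\beta-\delta\eta)h\le f^\circ\le\beta h$ and $\Phi(f^\circ,h)<\mu$. Thus $\omega(h,\mu)\ge(\beta-\delta\eta)h$.

We also have $\omega(h,\mu)\le\beta h$. Otherwise, some $f\in P(h,\mu)$ has $f_i>\beta h_i$. Moving $f$ slightly toward $f^\circ$ gives a point of $Z(S,I)$ with $r>\beta$ and $\Phi<\mu$. This contradicts the choice of $u$.

Since $h\le2\cdot\mathbf1$, it follows from (5) that, for one of the triples,

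$$
(A-\beta\,\mathrm{Id})h+\mu v+v'\in[-2\delta\eta,0]^p .
$$

By (6), the volume of $S\setminus S'$ is at most $D(16pD\delta)^p=1/(2N)$.

*Step 4: conclusion.* After $N$ queries, $S$ is nonempty and $I$ has length $\delta^N$. For any $h\in S$ and $\beta\in I$, the set $U\cup\{(\beta h,h)\}$ is consistent with all answers and has optimal value $\beta$. Hence $\delta^N\le2\varepsilon$, that is,

$$
N\Bigl(\frac{\ln(2DN)}p+\ln(16pD)\Bigr)\ge L-\ln2 .
$$

If $N>L$, there is nothing to prove. Otherwise the expression in parentheses is at most $(1/p+o(1))\ln L$, because $\ln D=o(\ln L)$. ∎

## 3 Optimal Dinkelbach method for convex problems

We now return to the classical subproblem, under the following assumption.

**Assumption 1.** The set $\mathcal F$ is convex, and $f_i-\alpha h_i$ is convex for all $i$ and all $\alpha\in[\gamma_0,\alpha_0]$.

This covers convex numerators with affine denominators. It also covers convex numerators with concave denominators when $\gamma_0\ge0$.

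For $\alpha\in[\gamma_0,\alpha_0]$, the minimax theorem provides a multiplier $y\in\Delta$ for (1) with

$$
y\cdot(\alpha h(u)-f(u))\le g_w(\alpha)\,y\cdot w\qquad\text{for all }u\in\mathcal F. \tag{7}
$$

We write an answer as $(t,x,y)$, where $t=g_w(\alpha)$ and $x$ is a maximizer. At $\alpha=\alpha^*$ we obtain a vector $y^*\in\Delta$, unknown to the method, with

$$
y^*\cdot(f(u)-\alpha^*h(u))\ge0\qquad\text{for all }u\in\mathcal F. \tag{8}
$$

### 3.1 Motivation

Convexity alone does not make iteration (2) superlinear.

**Example 1.** Let $x=(\xi,\tau)\in[0,1]\times[-1,1]$, $f=(\tau,-\tau)$ and $h=(1+\xi,2-\xi)$. Then $\alpha^*=0$, and the two residuals always sum to $3\alpha$.

For $\alpha\in(0,1]$ and $w=(1,2)$, the point $(1,\alpha)$ solves (1). It has denominators $(2,1)$ and ratio $\alpha/2$. The case $w=(2,1)$ is symmetric. Starting from $x_0=(0,1)$, iteration (2) can therefore produce $\alpha_k=2^{-k}$.

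In this example the weights keep changing, although either choice gives $g_w(\alpha)=\alpha-\alpha^*$ exactly. This suggests keeping $w$ for as long as the iteration

$$
\boxed{\ \alpha'=\alpha-g_w(\alpha)\ } \tag{9}
$$

makes fast progress. The iteration can fail by crossing the root or by moving too little. The key observation is that each kind of failure yields a linear inequality, on $y^*$ in the first case and on the denominators in the second.

**Lemma 3.1.** *Let $\alpha\in(\alpha^*,\alpha_0]$, $w\in[1,2\kappa]^p$ and $\theta>0$. Let $(t,x,y)$ be an answer at $(\alpha,w)$, and put $\alpha'=\alpha-t$.*

*(a) If $\alpha'<\alpha^*$, then $y^*\cdot h(x)\ge y^*\cdot w$.*

*(b) If $g_w(\alpha')>\theta t$, with maximizer $x'$, then every $u\in\mathcal F$ with $r(u)\le r(x')$ satisfies $y\cdot h(u)\le y\cdot w-\theta/\kappa$.*

*Proof.* Note that $t>0$. In case (a), we have $\alpha-\alpha^*<t$. By (8),

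$$
t\,y^*\cdot w\le y^*\cdot(\alpha h(x)-f(x))\le(\alpha-\alpha^*)\,y^*\cdot h(x)\le t\,y^*\cdot h(x).
$$

In case (b), Lemma 1.1 gives $r(u)\le\alpha-t(1+\theta/\kappa)$. Hence $\alpha h(u)-f(u)\ge t(1+\theta/\kappa)h(u)$. By (7),

$$
(1+\theta/\kappa)\,y\cdot h(u)\le y\cdot w .
$$

The claim follows because $y\cdot h(u)\ge1$. ∎

### 3.2 The non-monotone method

Fix $0<\theta\le1/(2\kappa^2)$ and put $\delta=\theta/(3\kappa)$. The method keeps a guess $z\in\Delta$ for $y^*$, a level $s$, and a guess $c$ for the denominators in the set

$$
B(z,s)=\{v\in[1,\kappa+\delta]^p:\ z\cdot v\ge s\}.
$$

We give two variants of the updates. Variant C uses the center-of-gravity method [20, 21] and attains the sharp constant. Variant E uses a projected perceptron step [22] and multiplicative weights [23], and is inexpensive.

| | Variant C | Variant E |
|---|---|---|
| Reset $c$ | $H\leftarrow B(z,s)$; $c\leftarrow$ centroid of $H$ | $c\leftarrow\kappa\mathbf1$ |
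| Update $c$ with $y$ | $H\leftarrow\{v\in H: y\cdot v\le y\cdot c\}$; $c\leftarrow$ centroid of $H$ | $c\leftarrow$ Euclidean projection of $c-\delta y$ onto $B(z,s)$ |
| Update $z$ with $d$ | $Y\leftarrow\{v\in Y: v\cdot d\ge z\cdot d\}$; $z\leftarrow$ centroid of $Y$ | $z_i\leftarrow z_i\exp(\delta d_i/\kappa^2)$, then normalize |
| Constant $\nu$ | $\lfloor2.2\,p\ln(\kappa/\delta)\rfloor+1$ | $\lfloor p\kappa^2/\delta^2\rfloor+1$ |
| Constant $K$ | $2.2\,p\ln(\kappa/\delta)$ | $2\kappa^2\ln p/\delta^2$ |

In Variant C, initially $Y=\Delta$. The projection in Variant E is onto a box cut by one halfspace, and can be computed by sorting.

**Algorithm 3.1** (Dinkelbach method with learned weights)

1. Set $\alpha=\alpha_0$, $z=\mathbf1/p$ and $s=\kappa-\delta$. Reset $c$.
2. Set $w=c+2\delta\mathbf1$. Solve (1) at $(\alpha,w)$, obtaining $(t,x,y)$.
3. If $2\kappa t\le\varepsilon R$, return $x$.
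4. Set $\alpha'=\alpha-t$. If $\alpha'\ge\gamma_0$, solve (1) at $(\alpha',w)$, obtaining $(t',x',y')$.
5. *Overshoot:* if $\alpha'<\gamma_0$ or $t'<0$, update $z$ with $d=h(x)-w$, set $s\leftarrow\kappa-\delta$, reset $c$, and go to Step 2.
6. *Fast step:* if $t'\le\theta t$, set $(\alpha,t,x,y)\leftarrow(\alpha',t',x',y')$ and go to Step 3.
7. *Slow step:* set $\alpha\leftarrow r(x')$ and update $c$ with $y$. If this is the $\nu$-th update since the last reset, set $s\leftarrow s-\delta$ and reset $c$. Go to Step 2.

The trial value $\alpha'$ may lie below $\alpha^*$. By Lemma 1.1, the retained value $\alpha$ is nonincreasing and stays at least $\alpha^*$. The weights satisfy $1\le w_i\le\kappa+3\delta\le\kappa+1\le2\kappa$.

### 3.3 Global convergence and complexity

The analysis has three parts.

- Lemma 3.2 shows that the level $s$ is lowered only when it is safe to do so.
- Lemma 3.3 uses this to bound the number of overshoots.
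- Theorem 3.4 concludes that, apart from a bounded number of subproblems, every subproblem gives a fast step.

**Lemma 3.2.** *Throughout Algorithm 3.1, every $u\in\mathcal F$ with $r(u)\le\alpha$ satisfies $z\cdot h(u)\le s+\delta$.*

*Proof.* The statement is trivial when $s=\kappa-\delta$, and it is preserved when $\alpha$ decreases. It remains to consider the moment when $s$ is about to be lowered.

Suppose that, at this moment, some $u$ has $r(u)\le\alpha$ and $z\cdot h(u)\ge s$. By Lemma 3.1(b), at each of the last $\nu$ updates the current vectors $y$ and $c$ satisfied

$$
y\cdot h(u)\le y\cdot w-3\delta=y\cdot c-\delta. \tag{10}
$$

In Variant C, the cube $h(u)+[0,\delta]^p$ lies in $B(z,s)$ and survives every cut, by (10). Grünbaum's inequality gives $\delta^p\le\kappa^pe^{-\nu/2.2}$. This contradicts the choice of $\nu$.

In Variant E, inequality (10) and $\|y\|_2\le1$ give

$$
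\|c-\delta y-h(u)\|_2^2\le\|c-h(u)\|_2^2-\delta^2 .
$$

Projection does not increase the distance to $h(u)\in B(z,s)$. The squared distance starts at most at $p\kappa^2$, so $\nu\delta^2\le p\kappa^2$. This is again a contradiction.

Hence $z\cdot h(u)<s$ whenever $r(u)\le\alpha$, and the statement holds for the new level $s-\delta$. ∎

**Lemma 3.3.** *There are at most $K$ overshoots.*

*Proof.* At an overshoot, $t>0$, $\alpha'<\alpha^*$ and $r(x)\le\alpha$. Lemma 3.2 gives $z\cdot h(x)\le s+\delta$, while $z\cdot w\ge s+2\delta$. Together with Lemma 3.1(a), this yields

$$
z\cdot d\le-\delta,\qquad y^*\cdot d\ge0,\qquad\|d\|_\infty\le\kappa. \tag{11}
$$

For $p=1$ these inequalities are inconsistent, so assume $p\ge2$.

In Variant C, (11) shows that the cut is a proper cut through the centroid of $Y$. Every point $v$ of the simplex $(1-\delta/\kappa)y^*+(\delta/\kappa)\Delta$ satisfies $v\cdot d\ge-\delta\ge z\cdot d$. This simplex therefore survives all cuts. After $k$ overshoots, Grünbaum's inequality gives $(\delta/\kappa)^{p-1}\le e^{-k/2.2}$, so $k\le K$.

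In Variant E, consider the relative entropy $\sum_iy_i^*\ln(y_i^*/z_i)$. It is nonnegative and initially at most $\ln p$. Put $\lambda=\delta/\kappa^2$. By Hoeffding's lemma and (11), one update decreases it by

$$
\lambda\,y^*\cdot d-\ln\sum_iz_ie^{\lambda d_i}\ \ge\ -\lambda\,z\cdot d-\frac{\lambda^2\kappa^2}2\ \ge\ \frac{\delta^2}{2\kappa^2}.
$$

Thus there are at most $K$ updates. ∎

**Theorem 3.4.** *Under Assumption 1, Algorithm 3.1 returns an $\varepsilon$-optimal point after at most*

$$
\frac{L}{\ln(1/\theta)}+\frac{3(K+1)\nu\kappa}{\delta} \tag{12}
$$

*classical subproblems.*

*Proof.* The stopping rule is correct by Lemma 1.1. Call the part of the computation from one visit to Step 2 until the next visit, or until termination, a *run*.

By Lemma 3.3, the computation splits into at most $K+1$ periods in which $z$ is fixed. Applying Lemma 3.2 to an optimal point gives $s\ge1-\delta$. Each period therefore uses at most $(\kappa-1)/\delta+1\le\kappa/\delta$ levels. Each level is used for at most $\nu$ runs. The number $J$ of runs thus satisfies

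$$
J\le(K+1)\nu\kappa/\delta .
$$

Suppose a run starts with $\alpha-\alpha^*=E$. Its first value of $t$ is at most $\kappa E$. After $k$ fast steps, Lemma 1.1 gives

$$
\alpha-\alpha^*\le2\kappa t\le2\kappa^2\theta^kE\le\theta^{k-1}E .
$$

Since $\alpha$ never increases, these bounds multiply across runs. After $k$ fast steps in total, every test in Step 3 therefore has $2\kappa t\le\theta^{k-J}R$.

It follows that there are at most $1+J+L/\ln(1/\theta)$ fast steps. Each run solves at most two further subproblems, and the last run only one. This proves (12). ∎

**Corollary 3.5.** *Suppose Assumption 1 holds.*

*(a) If $\ln p=o(\ln L)$, Variant C needs at most $(1+o(1))L/\ln L$ subproblems for a suitable $\theta$.*

*(b) For all $p$ and $L$, Variant E or bisection needs $O\bigl(L/\ln(2+L/(p\ln2p))\bigr)$ subproblems, with a constant depending only on $\kappa$.*

*Proof.* (a) The second term of (12) is $O(p^2\theta^{-1}\ln^2(1/\theta))$. Take $\theta=p^2\ln^4L/L$, which is admissible for large $L$. The second term becomes $O(L/\ln^2L)$, while $\ln(1/\theta)=(1-o(1))\ln L$.

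(b) The second term of (12) is $O(\theta^{-5}p\ln2p)$. Let $\Lambda=L/(p\ln2p)$. If $\Lambda\ge(2\kappa^2)^6$, take $\theta=\Lambda^{-1/6}$. Then (12) is at most

$$
6L/\ln\Lambda+O(L\Lambda^{-1/6})=O(L/\ln\Lambda).
$$

For smaller $\Lambda$, use bisection. ∎

### 3.4 Optimality

The next theorem extends the single-ratio lower bound of [11] and accounts for the number of ratios.

**Theorem 3.6.** *For every $p\ge1$, every method based on classical subproblems needs at least*

$$
\frac{L-\ln2}{\ln(8+8L/p)}
$$

*of them in the worst case. This holds even for linear ratios over a polytope, with multipliers returned.*

*Proof.* Suppose the method makes $N$ queries, and let $q=\lfloor N/p\rfloor+1$. We use products $\mathcal F=\prod_i\operatorname{conv}U_i$, where block $U_i$ is a finite set of pairs $(f_i,h_i)$. Initially $U_i=\{(1,1)\}$. With $g_i(\alpha)=\max_{U_i}(\alpha h_i-f_i)$, we have

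$$
g_w(\alpha)=\min_i\frac{g_i(\alpha)}{w_i},\qquad\alpha^*=\max_i\ \min_{U_i}\frac{f_i}{h_i}.
$$

We answer a query with a maximizer in every block. The multiplier is the unit vector of a block $i$ that attains the first minimum, and we say that this block is *charged*. The answer remains valid when points are added later, provided that those added to block $i$ satisfy

$$
\alpha h_i-f_i\le g_i(\alpha), \tag{13}
$$

where $g_i(\alpha)$ is the value at the time of the answer.

A block is *active* until it has been charged $q$ times. We maintain an interval $I$, initially $[0,1]$, and an interval $J_i$ for each active block, initially $[1,2]$. They have the following properties.

- All points of an active block have ratio at least $\max I$.
- For an active block $i$, all points $(\beta v,v)$ with $\beta\in I$ and $v\in J_i$ satisfy every condition (13) imposed on that block.
- An inactive block contains a point of ratio at most $\min I$, and receives no more points.

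Consider a query $(\alpha,w)$, and let $\eta$ be the length of $I$. Let $I'$ be the subinterval of length $\eta/(8q)$ at the end of $I$ farther from $\alpha$. With $\beta=\max I'$, we have $|\alpha-\beta|\ge\eta/4$. To each active block $i$, add the points $(\beta v,v)$ for both endpoints $v$ of $J_i$. Then answer the query and replace $I$ by $I'$.

Suppose the charged block $i$ is active. Let $\bar v$ be the upper endpoint of $J_i$ if $\alpha>\beta$, and the lower endpoint otherwise. Shorten $J_i$ by $1/q$ at that end. For $\beta'\in I'$ and $v$ in the shortened interval,

$$
(\alpha-\beta)\bar v-(\alpha-\beta')v=(\alpha-\beta)(\bar v-v)-(\beta-\beta')v\ge\frac{\eta}{4q}-\frac{2\eta}{8q}=0 .
$$

Since $g_i(\alpha)\ge(\alpha-\beta)\bar v$, the point $(\beta'v,v)$ satisfies the new condition (13).

If this is the $q$-th charge, $J_i$ is now a single point $v$. Add $(v\min I',v)$ to the block and make it inactive. All three properties are preserved.

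Since $N<pq$, some block is still active after $N$ queries. For any $\beta\in I$, add a point $(\beta v,v)$ with $v\in J_i$ to every active block. The resulting instance is consistent with all answers and has optimal value $\beta$. Hence $(8q)^{-N}\le2\varepsilon$, and so

$$
N\ln(8+8N/p)\ge L-\ln2 .
$$

This proves the claim when $N\le L$. For $N>L$ the claim is immediate. ∎

**Remark 3.7.** Theorem 3.6 shows that the constant $1$ in Corollary 3.5(a) is sharp. It also matches Corollary 3.5(b) up to a constant factor whenever $L\le p$ or $L\ge p\ln^2(2p)$. In particular, bisection is optimal up to a constant factor when $p\ge L$.

## 4 Conclusion

With the classical subproblem, convexity decides whether the speed of the Dinkelbach method survives the passage to several ratios. For convex problems it survives with the same leading constant when the weights are learned from failed steps. For general problems it is lost already at two ratios. The interval subproblem recovers it at the price of a factor $p$, and this factor is necessary.

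These results count exactly solved subproblems for deterministic methods. The optimality statements for convex problems concern subproblem (1) only. The lower-order terms in (4) and (12) are large, and Variant C computes centroids in dimension $p$. We have not tested the methods numerically and make no claim about their speed at moderate accuracy.

Two questions remain open.

1. Can the factor $\ln2p$ in Corollary 3.5(b) be removed, so that the convex complexity is $\Theta(L/\ln(2+L/p))$ for all $p$ and $L$?
2. Do the three lower bounds, including the leading constants $1$ and $p$, hold for randomized methods?
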